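# When Maximum Likelihood Fails on Manifolds: A Stability Criterion for Variational Autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

When data lie on a low-dimensional manifold, a model can reach arbitrarily large likelihoods while converging to the wrong distribution. This does not determine what the *maximizers* do as capacity grows. We settle that question for Gaussian variational autoencoders with unrestricted networks and a learned decoder covariance, measuring capacity by the KL term of the objective. Maximizers recover every smooth distribution on a closed, connected analytic manifold if and only if the manifold is *stable*: every proper projection compatible with the covariance has a smaller ratio of ambient to intrinsic dimension than the manifold itself. If some projection has a larger ratio, maximizers fail for every smooth distribution, and their limits give the manifold probability zero. Ties are decided by curvature, against recovery. We also identify the wrong limit for diagonal covariances with a unique worst projection. Apart from ties, the criterion decides the consistency of the finite-sample maximum-likelihood estimator for growing Gaussian mixtures with a common covariance.

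## 1 Introduction

Suppose that data are drawn from a distribution $\mathbb P^*$ on a $d$-dimensional submanifold $\mathcal M\subset\mathbb R^D$, with $d<D$, and are modelled by a density on $\mathbb R^D$. Loaiza-Ganem et al. (2022), extending Dai & Wipf (2019), proved that every smooth distribution on $\mathcal M$ is a weak limit of densities diverging at each point of $\mathcal M$. They named this *manifold overfitting*, and concluded that likelihood-based models should be expected to find the manifold and miss the distribution on it.

Their theorem exhibits sequences whose likelihood diverges, but does not say that maximizers form such a sequence. A wrong distribution on $\mathcal M$ loses a bounded amount of log-likelihood, and an optimizer accepts this loss only if it gains something in return. So the basic question remains: *if we maximize exactly at each capacity and let capacity grow, when do we recover $\mathbb P^*$?*

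We answer it for variational autoencoders (VAEs). To avoid any dependence on architecture, we allow arbitrary measurable networks and limit the information carried by the latent variable. The outcome is governed by one number,
$$\beta=\max_\Pi\frac{\operatorname{rank}\Pi}{\dim\Pi(\mathcal M)},$$
where $\Pi$ ranges over the projections whose noise level the decoder can adjust separately. Recovery of every smooth distribution is equivalent to the identity being the only maximizer.

This changes the diagnosis in three ways. First, with a single learned variance, maximizers are consistent on every manifold we consider, even with a fixed Gaussian prior and a diagonal Gaussian encoder. Second, with one variance per coordinate, there are tori on which they fail for every smooth distribution. Third, with a learnable prior, they never find the right manifold with the wrong distribution. Each limit either equals $\mathbb P^*$ or misses $\mathcal M$ entirely.

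## 2 Related Work and Motivation

**Diverging likelihoods.** The results above, and the instability theorem of Loaiza-Ganem et al. (2024), concern sequences with unbounded likelihoods. Koehler et al. (2022) characterize the convergent sequences with diverging objective for linear VAEs, and show that their support can be too large. They note that this analysis ignores the speed of divergence. Our results depend on that speed and, in the critical case, on the next term as well. Chae et al. (2023) obtain convergence rates for likelihood estimators after perturbing the data with noise. We neither add noise nor bound the variances.

**Learned decoder variances.** Rybkin et al. (2021) observe that per-pixel variances give good objective values and poor samples, and hypothesize that the model concentrates on easily predicted pixels. Theorems 1–3 prove a version of this hypothesis and say when it applies. Wang & Ziyin (2022) study how the KL weight interacts with a learned variance in linear models. Our measure of capacity follows Alemi et al. (2018) and Burgess et al. (2018).

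**Stability and source coding.** Conditions on subspaces govern the existence of scatter and covariance estimators (Kent & Tyler, 1988; Améndola et al., 2021) and the finiteness of Brascamp–Lieb constants (Bennett et al., 2008). The greedy choice of basis in Lemma 2 comes from the last of these. Lemmas 1 and 4 adapt the Shannon lower bound and its tightness (Koliander et al., 2016; Koch, 2016), and Nakagawa et al. (2021) give a related high-resolution view of VAEs. Lemma 1 uses the Gaussian area of Colding & Minicozzi (2012), and Lemma 5 uses a kernel expansion as in Coifman & Lafon (2006). Wu et al. (2026) obtain intrinsic curvature corrections to rate bounds, whereas ours is extrinsic. To our knowledge, no necessary and sufficient condition for the consistency of VAE maximizers on manifolds was previously known.

## 3 What Maximizers Learn

### 3.1 An Illustrative Example

Consider the torus in $\mathbb R^{2n+2}$ given by
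$$(\cos\theta,\sin\theta,\dots,\cos n\theta,\sin n\theta,\ \cos\phi,\sin\phi),\tag{1}$$
and a decoder with one variance per coordinate. Informally, one more nat of information about $\theta$ divides $2n$ standard deviations by $e$, and so improves the reconstruction term by $2n$. A nat about $\phi$ improves it by only $2$.

These returns do not diminish. For $n\ge2$, the model should therefore keep refining $\theta$ and never resolve $\phi$. If all coordinates share one variance, that variance can only shrink when both angles are resolved, and the problem disappears. For $n=1$ the two returns are equal, and this argument gives no answer.

### 3.2 The Stability Theorem

Throughout, $\mathcal M$ is a compact, connected, analytic submanifold without boundary, and $1\le d<D$. A distribution on $\mathcal M$ is *smooth* if it has a continuous positive density with respect to the Riemannian measure.

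A VAE consists of a prior $\pi$ on a standard Borel latent space, an encoder $q(\cdot|x)$, and a decoder $\mathcal N(G(z),\Sigma)$ with $G$ measurable. It generates $\mathbb P=(G_\#\pi)*\mathcal N(0,\Sigma)$. For $X\sim\mathbb P^*$ and $Z\sim q(\cdot|X)$, its evidence lower bound is $\mathrm{ELBO}=\mathrm{Rec}-\mathrm{Rate}$, where
$$\mathrm{Rec}=\mathbb E\log\mathcal N(X;G(Z),\Sigma),\qquad \mathrm{Rate}=\mathbb E\,\mathrm{KL}(q(\cdot|X)\,\|\,\pi).$$

**Definition 1 (Covariance Patterns):** A *pattern* is a linear space $\mathcal A$ of symmetric $D\times D$ matrices which contains $I_D$ and is closed under squaring.

These are the quadratic subspaces of Seely (1971) that contain the identity. Examples are the scalar, diagonal, block-diagonal, symmetric circulant, and full patterns, and the pattern with one variance per channel or modality. The covariance $\Sigma$ ranges over the positive definite elements of $\mathcal A$.

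For an orthogonal projection $\Pi$, let $r(\Pi)=\dim\Pi(\mathcal M)$. Equivalently, this is the largest rank of $\Pi$ on a tangent space of $\mathcal M$. We assume $r(\Pi)\ge1$ for all nonzero projections $\Pi\in\mathcal A$. Otherwise some $\Pi X$ is constant, and the ELBO is unbounded even at rate zero.

**Definition 2 (Stability):** Let $\beta$ be the maximum of $\operatorname{rank}\Pi/r(\Pi)$ over nonzero projections $\Pi\in\mathcal A$, and call the maximizers *extremal*. We say that $\mathcal M$ is *stable* if $I_D$ is the only extremal projection, *unstable* if $I_D$ is not extremal, and *critical* otherwise.

Note that $\beta\ge D/d>1$. We consider three model classes with budget $R$:

- The **general class** contains all VAEs with $\mathrm{Rate}\le R$.
- The **standard class** further requires a standard Gaussian prior of some fixed dimension at least $d$, and a Gaussian encoder whose diagonal covariance may depend on $x$.
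- The **mixture class** contains all VAEs with $\lfloor e^R\rfloor$ latent states. Here, maximizing the ELBO over the encoder gives the exact log-likelihood of a Gaussian mixture.

An *optimal sequence* consists of models with budgets $R_t\to\infty$ whose ELBO is within $o(1)$ of the supremum over their class. We write $\mathbb P_t$ for the distributions they generate. All limits of distributions are weak limits.

**Theorem 1 (Stability):** Let $\mathbb P^*$ be smooth. In each class the supremum of the ELBO is $(\beta-1)R+O(1)$, and optimal sequences behave as follows.

1. If $\mathcal M$ is stable, then $\mathbb P_t\to\mathbb P^*$, and every eigenvalue of $\Sigma_t$ has order $e^{-2R_t/d}$.
2. If $\mathcal M$ is unstable, then every limit point of $(\mathbb P_t)$ gives $\mathcal M$ probability zero.
3. If $\mathcal M$ is critical, then there are a smooth $\mathbb P^*$ and budgets $R_t\to\infty$ for which the conclusion of part 2 holds in the general class.
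4. For any $\mathcal M$, in the general and mixture classes, every limit point either equals $\mathbb P^*$ or gives $\mathcal M$ probability zero.

In particular, all optimal sequences in the general class are consistent for all smooth $\mathbb P^*$ **if and only if** $\mathcal M$ is stable.

**Proof sketch:** We bound the rate from below using the logarithmic gaps between eigenvalues of $\Sigma$. Each gap is weighted by the dimension of a projection of $\mathcal M$, and only extremal projections can carry unbounded gaps. In the critical case, we show that the curvature of the fibres of an extremal projection makes finite resolution strictly better than infinite resolution. See Apps. B.3 and B.4 for the full proof.

**Relation to manifold overfitting.** There is no conflict with Loaiza-Ganem et al. (2022). Sequences converging to a wrong distribution on $\mathcal M$ exist, but by part 4 they are not optimal. The failure that does occur at optimality leaves a Gaussian blur which never vanishes.

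**Finite and noisy data.** The result does not need infinitely many samples or exact support on $\mathcal M$.

**Corollary 1:** Parts 2 and 4, and part 1 for the general and mixture classes, remain true if the $t$-th model is trained on a distribution $\mathbb Q_t$ with Wasserstein distance $W_2(\mathbb Q_t,\mathbb P^*)=o(e^{-R_t})$.

In particular, fit a Gaussian mixture with $k_N$ components and a common covariance in $\mathcal A$ to $N$ independent samples by maximum likelihood. Let $k_N\to\infty$ and $k_N\le N^a$, where $a<1/\max(d,4)$. Almost surely, the estimator converges to $\mathbb P^*$ if $\mathcal M$ is stable, and all its limit points give $\mathcal M$ probability zero if $\mathcal M$ is unstable.

**Proof:** App. B.3 is written for such $\mathbb Q_t$. For these $a$, the empirical distribution is almost surely at $W_2$ distance $o(N^{-a})$ from $\mathbb P^*$, by the expectation and concentration bounds of Weed & Bach (2019). Take $R=\log k_N$. ∎

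### 3.3 The Limit Theorem

We next describe what is learned in place of $\mathbb P^*$. Given a projection $\Pi\in\mathcal A$, put $\Pi'=I_D-\Pi$, $Y=\Pi X$, and $U=\Pi'X$. Let $W$ be a random vector in the range of $\Pi'$, jointly distributed with $X$, and let $\Sigma'\in\Pi'\mathcal A\Pi'$ be positive definite on that range. Define
$$\mathcal B(W,\Sigma')=\mathbb E\log\mathcal N(U;W,\Sigma')-\beta I(U;W\mid Y),$$
where $I$ denotes mutual information. This is the $\beta$-VAE objective (Higgins et al., 2017) for $U$ given $Y$, with its weight determined by the geometry.

**Theorem 2 (Limit):** Suppose that the matrices in $\mathcal A$ commute, as in the diagonal pattern, and that $\Pi\ne I_D$ is the only extremal projection. For smooth $\mathbb P^*$, every optimal sequence in the general class is tight. Each limit point has the form
$$\operatorname{Law}(Y+W)*\mathcal N(0,\Sigma'),$$
where $(W,\Sigma')$ maximizes $\mathcal B$.

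**Proof:** See App. B.5.

The law of $Y$ is thus learned exactly, while the remaining coordinates are fitted as though their KL term had weight $\beta$. On the torus (1) with $n\ge2$, the theorem applies with $\beta=2n$. Suppose that $\theta$ and $\phi$ are independent, and that $n$ exceeds a constant depending only on the law of $\phi$. Then the limit is explicit. The first $2n$ coordinates have their true law, and the circle $(\cos\phi,\sin\phi)$ is replaced by two independent Gaussians with matching means and variances. This is also proved in App. B.5.

## 4 Fixing Instability

Stability depends on $\mathcal M$ and $\mathcal A$ but not on $\mathbb P^*$, and it can be ensured without knowing $\mathcal M$ or $d$.

**Corollary 2:**

1. Every $\mathcal M$ is stable for the scalar pattern.
2. After a uniformly random rotation, $\mathcal M$ is almost surely stable for the diagonal pattern.
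3. Curves and hypersurfaces are stable for every pattern.
4. A product $\mathcal M_1\times\mathcal M_2\subset\mathbb R^{D_1}\times\mathbb R^{D_2}$ is never stable for a pattern containing the projections onto its factors. It is unstable if $D_1/\dim\mathcal M_1\ne D_2/\dim\mathcal M_2$.

**Proof:** In part 1, $I_D$ is the only nonzero projection. In part 2, all maximal minors of a basis of a fixed tangent space are almost surely nonzero after rotation. Hence $r(\Pi)=\min(\operatorname{rank}\Pi,d)$ for coordinate projections.

For curves, $r(\Pi)=1$. A proper projection of a hypersurface contains the projection of the region it encloses, so $r(\Pi)=\operatorname{rank}\Pi$. In part 4, $D/d$ is a weighted average of the two stated ratios. ∎

## 5 Towards General Decoders

Many decoders let the noise depend on the latent variable. This does not remove the failure, and it can introduce a new one.

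**Theorem 3 (Latent-Dependent Noise):** In each of the following settings, no subsequence of an optimal sequence converges to $\mathbb P^*$.

1. The decoder ranges over all product densities $\prod_ip_i(x_i|z)$, in any of the three classes. The manifold is unstable for the diagonal pattern, and $\mathbb P^*$ is smooth.
2. The decoder is $\mathcal N(G(z),\sigma^2(z)I_D)$, in the general class. The manifold is arbitrary, and $\mathbb P^*$ has a positive $C^\infty$ density.

**Proof:** See App. B.6.

Part 1 shows that instability is not specific to Gaussian noise. Its proof also covers Gaussian decoders with per-pixel variance networks. Part 2 relies on the rate being an average. The model can spend almost its whole budget on a rare event, and otherwise use the finite resolution favoured by curvature.

## 6 Conclusions, Scope, and Limitations

Dimensionality mismatch alone does not make the maximizers of a VAE inconsistent. For a shared decoder covariance, failure is possible exactly when a proper projection in the pattern has at least as many coordinates per degree of freedom as the whole manifold.

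Our results concern global optimizers under an information budget. They do not describe gradient dynamics, limits on network size, flows, or energy-based models. The critical case is settled for the general class only, and there we do not determine which individual distributions are recovered. Mixtures with a separate full covariance for each component also remain open.

## A Geometric Preliminaries

Constants $C,c>0$ do not depend on the budget or the model. We write $|u|_A^2=u^\top Au$, and $\mathrm{vol}_A$ for the Hausdorff measure of this norm in the relevant dimension.

A pattern contains all polynomials in each of its elements, hence their spectral projections and inverses. If it contains $A$ and $B$, it contains $AB+BA$ and therefore $ABA$. We regard $\Pi A\Pi$ as acting on the range of $\Pi$.

Fix a projection $\Pi$, and let $r=r(\Pi)$ and $S=\Pi(\mathcal M)$. We use four facts. The results on subanalytic sets can be found in Bierstone & Milman (1988).

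**(G1)** Every line meets $\mathcal M$ in a finite set, because the intersection is a compact analytic subset of the line.

**(G2)** Outside a set of zero $r$-dimensional volume, $S$ is locally an analytic $r$-manifold. By the uniformization theorem, $S$ is an analytic image of a compact analytic manifold of dimension $r$. Taking finitely many charts and extending gives a Lipschitz map $\psi:\mathbb R^r\to\operatorname{range}\Pi$ with $\psi([0,1]^r)\supset S$.

**(G3)** The intersections of a compact subanalytic set with affine subspaces have a uniformly bounded number of components. Let $S'$ be $S$, with $m=r$, or a fibre of $\Pi|_{\mathcal M}$ of dimension $m=d-r$. Crofton's formula then gives
$$\mathrm{vol}_A\{u\in S':|u-g|_A\le\rho\}\le C\rho^m,$$
uniformly in $A$, $g$, $\rho$, and the fibre.

**(G4)** For a linear map $L$, let $J_{k,L}(x)^2$ be the sum of the squared $k\times k$ minors of $L|_{T_x\mathcal M}$ in orthonormal bases. If $J_{k,L_0}\not\equiv0$, then $\int_{\mathcal M}|\log J_{k,L}|$ is bounded for $L$ near $L_0$.

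To see this, note that $J_{k,L}(x)^2$ is analytic in $(L,x)$ and that $\mathcal M$ is connected. Near each point, some directional derivative of some order $q\ge0$ is therefore bounded away from zero, uniformly for $L$ near $L_0$. For $q\ge1$, the set where $J_{k,L}^2<u$ then has volume at most $Cu^{1/q}$ in that neighbourhood (Carbery et al., 1999). Compactness finishes the argument.

**Sources.** Let $p$ be the density of $\mathbb P^*$, and let $J=J_{r,\Pi}$. The image of $\{J=0\}$ is compact and has zero $r$-dimensional volume (Federer, 1969, 3.4.3). Call the other points of $S$ *regular*. Their fibres are closed analytic manifolds.

By the coarea formula (Federer, 1969, 3.2.22), $Y=\Pi X$ has a density $p_Y$ on $S$, and $X$ has conditional density $p/(Jp_Y(y))$ on the fibre over $y$. The entropy of $Y$ and the conditional entropy of $X$ are bounded above by (G3). Their sum is $\mathbb E\log(J/p)$, which is finite by (G4). Both are therefore finite.

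A *source* $(U,V)$ is either the *marginal source* $(\Pi X,0)$, of dimension $m=r$, or the *conditional source* $(\Pi'X,\Pi X)$, of dimension $m=d-r$. The data $X$ is a source of both kinds, with $\Pi=I_D$ and $\Pi=0$ respectively. Given $V$, the variable $U$ has a density on an $m$-dimensional set $S_V$. Its conditional entropy relative to $\mathrm{vol}_A$ is
$$h_A=h+\tfrac12\mathbb E\log\det(A|_T),$$
where $h$ is the Euclidean conditional entropy and $T$ is the tangent space of $S_V$ at $U$.

## B Proofs

### B.1 Lower Bounds on the Rate

**Lemma 1:** Let $(U,V)$ be a source, $Z$ any random variable, and $G$ a function of $(V,Z)$. Put
$$F=(2\pi)^{-m/2}\int_{S_V}e^{-|u-G|_A^2/2}\,d\mathrm{vol}_A(u).$$
Then $F\le C$, and
$$I(U;Z\mid V)+\tfrac12\mathbb E|U-G|_A^2\ge h_A-\tfrac m2\log2\pi-\mathbb E\log F.\tag{2}$$
If $A_t^{-1}\to0$ with bounded condition number and $G_t-U\to0$ in probability, then $\limsup\mathbb E\log F_t\le0$.

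**Proof:** Condition on $(V,Z)$ and apply $\mathrm{KL}(\nu'\|\nu)\ge\int\varphi\,d\nu'-\log\int e^\varphi d\nu$. Take $\nu'$ and $\nu$ to be the laws of $U$ given $(V,Z)$ and given $V$, and take
$$\varphi(u)=-\tfrac12|u-G|_A^2-\log\frac{d\nu}{d\mathrm{vol}_A}(u).$$
Averaging gives (2). Summing (G3) over shells gives $F\le C$.

For the last claim, almost surely $S_V$ is a graph over $T$ near $U$, with slope as small as we wish on a small enough neighbourhood. This holds uniformly over norms of bounded condition number. Projecting $A_t$-orthogonally onto $T$ shows that the neighbourhood contributes at most $1+\eta$ to $F_t$, for any prescribed $\eta>0$. By (G3), the remaining contribution tends to zero in probability. The claim follows because $\log F_t$ is bounded above. ∎

Call a source *balanced* if the range of the projection defining $U$ has dimension $\beta m$. In that case define
$$\Psi(A)=\tfrac12\log\det(\beta A)-\beta h_A.$$
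This function is continuous and invariant under rescaling of $A$, and (2) becomes
$$\mathbb E\log\mathcal N(U;G,(\beta A)^{-1})-\beta I(U;Z\mid V)\le\Psi(A)+\beta\,\mathbb E\log F.\tag{3}$$
Suprema of $\Psi$ are over the positive definite elements of $\Pi\mathcal A\Pi$ or $\Pi'\mathcal A\Pi'$, as appropriate.

**Lemma 2:** Let $\Pi\in\mathcal A$, and consider its conditional source under any distribution with bounded density on $\mathcal M$. Let $A\in\Pi'\mathcal A\Pi'$ have eigenvalues $e^{2\ell_1}\ge\dots\ge e^{2\ell_n}$, and put $\ell_{n+1}=0$. There are projections $\Pi_1<\dots<\Pi_n=\Pi'$ with $\operatorname{rank}\Pi_j=j$, and with $\Pi_j\in\mathcal A$ whenever $\ell_j>\ell_{j+1}$, such that
$$\tfrac12\mathbb E\log\det(A|_T)\ge\sum_{j=1}^nr_j(\ell_j-\ell_{j+1})-C,\qquad r_j=r(\Pi+\Pi_j)-r(\Pi).$$
The constant does not depend on $A$. If $\mathcal A$ is commutative, the $\Pi_j$ with $\ell_j>\ell_{j+1}$ are the leading spectral projections of $A$.

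**Proof:** Fix the set $E=\{j<n:\ell_j>\ell_{j+1}\}$, for which there are finitely many possibilities. For an orthonormal basis $e$ of the range of $\Pi'$, let $\Pi_j(e)$ project onto its first $j$ vectors, and let $\Pi_B(e)$ project onto those indexed by a set $B$. The bases with $\Pi_j(e)\in\mathcal A$ for all $j\in E$ form a compact set $O$, which contains an ordered eigenbasis of $A$.

Given $e^0\in O$, define $r_j$ using $\Pi_j(e^0)$, with $r_0=0$, and let $B=\{j:r_j>r_{j-1}\}$. The increments are $0$ or $1$, so $|B|=m$. By analyticity, all the ranks involved are attained at a common point of $\mathcal M$. There, $\Pi+\Pi_B(e^0)$ is injective on the tangent space. By (G4),
$$\mathbb E\log J_{d,\Pi+\Pi_B(e)}\ge-C$$
for $e$ near $e^0$. Cover $O$ by finitely many such neighbourhoods, and choose one containing the eigenbasis $e$ of $A$.

Let $\omega_B$ be the $m$-dimensional Jacobian of $\Pi_B(e)$ on $T$. Extend an orthonormal basis of $T$ to one of $T_X\mathcal M$. Since $\Pi$ vanishes on $T$ and projections are contractions, $\omega_B\ge J_{d,\Pi+\Pi_B(e)}$. The Cauchy–Binet formula gives
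$$\det(A|_T)\ge\omega_B^2\prod_{j\in B}e^{2\ell_j}.$$
Summation by parts gives $\sum_{j\in B}\ell_j=\sum_jr_j(\ell_j-\ell_{j+1})$, proving the inequality with $\Pi_j=\Pi_j(e^0)$.

A commutative pattern has finitely many projections. For small enough neighbourhoods, we then have $\Pi_j(e)=\Pi_j(e^0)$ for $j\in E$. ∎

### B.2 Four Constructions

**Lemma 3:** Let the training distribution $\mathbb Q$ satisfy $W_2(\mathbb Q,\mathbb P^*)\le e^{-R}$. For large $R$, each class contains a model with $\mathrm{Rate}\le R$ and $\mathrm{Rec}\ge\beta R-C$.

**Proof:** Take an extremal $\Pi$, and let $r=r(\Pi)$ and $\sigma=e^{1/2-R/r}$. Choose $u(x)\in[0,1]^r$ measurably so that $\psi(u(x))$ is the image under $\Pi$ of a point of $\mathcal M$ nearest to $x$. Use the encoder $\mathcal N(u(x),\sigma^2I_r)$, the standard Gaussian prior, the decoder mean $G=\psi$, and $\Sigma=\sigma^2\Pi+\Pi'$. Any unused latent coordinates are drawn from the prior.

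The rate is at most $r\log(1/\sigma)+r/2=R$. Also $\mathbb E|\Pi X-G|^2\le C\sigma^2$ and $\mathbb E|\Pi'X|^2\le C$. Hence $\mathrm{Rec}\ge\beta r\log(1/\sigma)-C$, as required. For mixtures, instead round $u(x)$ to a grid with at most $e^R$ points and mesh $O(\sigma)$, and use the uniform prior. ∎

**Lemma 4:** Let $\Pi$ be extremal, and consider the marginal source $Y=\Pi X$. Fix $A$ and $\eta>0$. For all large $R$ there is a standard VAE for $Y$, with covariance proportional to $A^{-1}$, such that $\mathrm{Rate}\le R$ and $\mathrm{Rec}\ge\beta R+\Psi(A)-\eta$. Its mean squared error tends to zero as $R\to\infty$.

**Proof:** Measure lengths with $|\cdot|_A$. It suffices to obtain, for each $\eta'>0$ and all small $s$,
$$\mathrm{Rate}\le h_A-\tfrac r2\log(2\pi es)+\eta',\qquad\mathbb E|Y-G|_A^2\le(r+\eta')s.\tag{4}$$
Indeed, choose $s$ to make the first bound equal to $R$, and use the covariance $s(\beta A)^{-1}$. Then $\mathrm{Rec}\ge\beta R+\Psi(A)-3\beta\eta'/2$.

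Fix $\epsilon>0$. By (G2), we can choose finitely many disjoint sets $K_i=\varphi_i((0,b_i)^r)\subset S$, with $\varphi_i$ being $(1+\epsilon)$-bi-Lipschitz, whose probabilities $w_i>0$ satisfy
$$\sum_iw_i>1-\epsilon,\qquad\sum_iw_i\log(b_i^r/w_i)<h_A+(r+1)\epsilon.$$
For the second inequality, let the sets shrink and exhaust $S$ in volume. The piecewise averages of the density converge in $L^1$, and Fatou's lemma applies to $f\log f$. Next choose compact $K_i'\subset K_i$ so large that both inequalities persist when the $w_i$ outside the logarithm are replaced by $\Pr(Y\in K_i')$. Add one more map, $\varphi_0=\psi$ on $(-1,2)^r$, with $b_0=3$.

Cut $\mathbb R^r$ along its first coordinate into slabs with Gaussian probabilities $v_i=(1-\epsilon)w_i$ for $i\ge1$, and a remaining slab with probability $v_0\ge\epsilon$. Gaussian distribution functions give a coordinatewise diffeomorphism $u_i$ from slab $i$ onto cube $i$ which sends the conditioned prior to the uniform distribution. Set $G=\varphi_i\circ u_i$ on slab $i$.

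For $y\in K_i'$, let $z$ be its preimage in slab $i$. For any other $y$, choose a preimage $z\in u_0^{-1}([0,1]^r)$ and put $i=0$. Encode $y$ by the Gaussian with mean $z$ and diagonal covariance $s\,Du_i(z)^{-2}$. The means lie in a compact subset of the open slabs, and $G$ is bounded. So, uniformly in $y$, the KL divergence from the prior is
$$-\tfrac r2\log(2\pi es)+\log(b_i^r/v_i)+o(1),$$
and the mean squared error is at most $\operatorname{Lip}(\varphi_i)^2rs(1+o(1))$.

Slab $0$ is chosen with probability below $\epsilon$. It contributes at most $\epsilon\log(3^r/\epsilon)$ to the average of $\log(b_i^r/v_i)$, and $O(\epsilon s)$ to the error. Taking $\epsilon$ small proves (4). ∎

The next lemma shows that curvature improves on the flat bound at finite resolution. We write $\mathrm{II}$ for the second fundamental form in the norm $|\cdot|_A$.

**Lemma 5:** Let $p$ be $C^\infty$. Consider a conditional source $(U,Y)$ with $m\ge1$, a fixed $A$, and a compact set $K$ of regular values. For small $s$, there is a bounded random vector $W$ such that, uniformly for $y\in K$,
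$$I(U;W\mid Y=y)+\frac{\mathbb E[|U-W|_A^2\mid y]}{2s}\le h_A(y)-\frac m2\log(2\pi s)-\frac s4\mathbb E[|\mathrm{II}|^2\mid y]+O(s^{3/2}).$$
Here $h_A(y)$ is the entropy on the fibre $S_y$, and $\mathbb E[|\mathrm{II}|^2\mid y]>0$.

**Proof:** Use the metric $A$ throughout. Let $f$ be the density on $S_y$, and let $H=\operatorname{tr}\mathrm{II}$ be the mean curvature vector. Let $\mu$ be the conditional law of $U+\frac s2H(U)$. Given $U=x$, draw $W$ from the measure proportional to $e^{-|x-w|^2/2s}\mu(dw)$.

Mutual information is at most the average KL divergence from $\mu$. The left side is therefore at most $-\frac m2\log(2\pi s)-\int f\log f_s$, where
$$f_s(x)=(2\pi s)^{-m/2}\int_{S_y}\exp\Big(-\frac{|x'+\frac s2H(x')-x|^2}{2s}\Big)f(x')\,d\mathrm{vol}(x').$$
To bound $f_s$ from below, keep only $x'=\exp_x(\sqrt s\,v)$ with $|v|\le\log(1/s)$. Up to errors bounded by $s^{3/2}$ times a polynomial in $|v|$,
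$$\frac{|x'+\frac s2H(x')-x|^2}{2s}=\frac{|v|^2}2-\frac s{24}|\mathrm{II}(v,v)|^2-\frac s4\langle\mathrm{II}(v,v),H\rangle+\frac s8|H|^2,$$
$$f(x')=f+\sqrt s\,\nabla f\cdot v+\frac s2\nabla^2f(v,v),\qquad s^{-m/2}d\mathrm{vol}=\Big(1-\frac s6\mathrm{Ric}(v,v)\Big)dv.$$
For standard Gaussian $v$, we have $\mathbb E\,\mathrm{II}(v,v)=H$ and $\mathbb E|\mathrm{II}(v,v)|^2=|H|^2+2|\mathrm{II}|^2$. The Gauss equation gives $\mathbb E\,\mathrm{Ric}(v,v)=|H|^2-|\mathrm{II}|^2$. The coefficient of $|H|^2$ is thus $\frac1{24}+\frac14-\frac18-\frac16=0$, leaving
$$\frac{f_s}f\ge1+s\Big(\frac{\Delta f}{2f}+\frac{|\mathrm{II}|^2}4\Big)-Cs^{3/2}.$$
Take logarithms and integrate against $f$. The Laplacian integrates to zero because $S_y$ is closed.

The estimates are uniform because the fibres over $K$ fill a compact subset of the region where $\Pi|_{\mathcal M}$ has constant rank. Finally, $\mathrm{II}\ne0$ at a point of $S_y$ farthest from the origin, which gives the positivity. ∎

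**Lemma 6:** Let $Z_t$ be generated from $Y=\Pi X$, with $\mathbb E|Y-G_t(Z_t)|^2\to0$. Let $W$ take finitely many values and be independent of $Z_t$ given $X$. Then
$$I(X;Z_t,W)=I(Y;Z_t)+I(U;W\mid Y)+o(1).$$

**Proof:** Writing $\mathrm{Ent}$ for discrete entropy, the left side equals $I(Y;Z_t)+\mathrm{Ent}(W|Z_t)-\mathrm{Ent}(W|X)$. By data processing,
$$\mathrm{Ent}(W|Y)\le\mathrm{Ent}(W|Z_t)\le\mathrm{Ent}(W|G_t(Z_t)).$$
The last term has limit superior at most $\mathrm{Ent}(W|Y)$, by lower semicontinuity of mutual information. ∎

We use this lemma to *combine* a VAE for $Y$ with a pair $(W,\Sigma')$. The combined VAE has latent variable $(Z_t,W)$, prior equal to the law of that variable, decoder mean $G_t+W$, and block-diagonal covariance. Its reconstruction term is the sum of the two reconstruction terms. Requiring finitely many values costs arbitrarily little in $\mathcal B$, since fine quantization does not increase information and changes $W$ little in $L^2$.

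### B.3 The Stability Theorem: Parts 1, 2, and 4

Write $I=I(X;Z)$, $\Gamma=\mathrm{KL}(\operatorname{Law}(Z)\|\pi)$, and $\Lambda=\mathrm{Rec}-\beta I$. Since $\mathrm{Rate}=I+\Gamma$ (Hoffman & Johnson, 2016),
$$\mathrm{ELBO}=(\beta-1)I+\Lambda-\Gamma.\tag{5}$$
In every class, $I\le R$. In the general and mixture classes, replacing $\pi$ by $\operatorname{Law}(Z)$ stays in the class and gains $\Gamma$. Hence $\Gamma\to0$ along optimal sequences in these two classes.

**An upper bound for every model.** Let $X\sim\mathbb Q$, where $\varepsilon=W_2(\mathbb Q,\mathbb P^*)=o(e^{-R})$. Put $A=(\beta\Sigma)^{-1}$, with eigenvalues $a_j=e^{2\ell_j}$ in decreasing order. Put $\delta=\frac12\mathbb E|X-G|_A^2$, which we may assume finite. Then
$$\mathrm{Rec}=\sum_j\ell_j-\beta\delta+\text{constant}.$$
Couple $X$ optimally with $X^*\sim\mathbb P^*$, independently of $Z$ given $X$. Then $I(X^*;Z)\le I$.

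For $0<\lambda\le1$, let $A_\lambda=\max(\lambda A,1)\in\mathcal A$, with the maximum taken eigenvalue by eigenvalue. Let $G_\lambda$ be $G$ with its components set to zero in the eigenspaces where $\lambda a_j\le1$. Since $X^*$ is bounded,
$$\tfrac12\mathbb E|X^*-G_\lambda|_{A_\lambda}^2\le2\lambda\delta+\lambda a_1\varepsilon^2+C.$$
Set $\tau_j=(\ell_j+\frac12\log\lambda)^+$ and $\tau_{D+1}=0$. Lemmas 1 and 2, applied to $X^*$, give
$$\sum_jr_j(\tau_j-\tau_{j+1})\le I+2\lambda\delta+\lambda a_1\varepsilon^2+C.\tag{6}$$
Whenever $\tau_j>\tau_{j+1}$, the projection $\Pi_j$ belongs to $\mathcal A$, so $r_j\ge1$ and $\beta r_j\ge j$. In particular, the left side of (6) is at least $\tau_1$.

For large $R$ we must have $a_1\varepsilon^2\le1+\delta$. Otherwise, taking $\lambda=1/(a_1\varepsilon^2)$ in (6) would give $\log(1/\varepsilon)\le R+C$.

Now take $\lambda=1/4$. The right side of (6) is at most $I+3\delta/4+C$. Writing $\ell^-=\max(-\ell,0)$, we have $\ell_j\le\tau_j-\ell_j^-+\log2$. Also $\sum_j\tau_j=\sum_jj(\tau_j-\tau_{j+1})$. Therefore
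$$\Lambda\le C-\frac\beta4\delta-\sum_j\ell_j^--\sum_j(\beta r_j-j)(\tau_j-\tau_{j+1}).\tag{7}$$
Every subtracted term is nonnegative. Together with (5) and Lemma 3, this shows that the optimal ELBO is $(\beta-1)R+O(1)$.

**Consequences for optimal sequences.** Along an optimal sequence, $R-I$, $\Gamma$, and each term subtracted in (7) must be bounded. Thus
$$\|\Sigma_t\|\le C,\qquad\mathbb E|X-G_t|^2\le C\|\Sigma_t\|,\qquad\ell_j=\tau_j+O(1),\qquad\sum_j\ell_j=\beta R_t+O(1).\tag{8}$$
The positive values of $\beta r_j-j$ are bounded away from zero. So a gap $\tau_j-\tau_{j+1}$ is bounded unless $\Pi_j$ is extremal.

If $\mathcal M$ is stable, all gaps with $j<D$ are bounded. By (8), $\ell_j=R_t/d+O(1)$ for every $j$. If $\mathcal M$ is unstable, the gap at $j=D$ is bounded. Then $\ell_D$ is bounded, so $\|\Sigma_t\|\ge c$.

**Limits.** Suppose that $\mathbb P_t\to\mathbb P^\dagger$ along a subsequence. Since $\Sigma_t$ is bounded, the measures $(G_t)_\#\pi_t$ are tight along it. Along a further subsequence, $\Sigma_t\to\Sigma_\infty$ and $\mathbb P^\dagger=\mu*\mathcal N(0,\Sigma_\infty)$ for some $\mu$. If $\Sigma_\infty\ne0$, then $\mathbb P^\dagger$ is a convolution with a nondegenerate Gaussian on a line. Hence $\mathbb P^\dagger(\mathcal M)=0$ by (G1).

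If instead $\Sigma_t\to0$ and $\Gamma\to0$, then (8) gives $\operatorname{Law}(G_t(Z))\to\mathbb P^*$. Pinsker's inequality then gives $\mathbb P_t\to\mathbb P^*$. This proves parts 2 and 4, and part 1 for the general and mixture classes.

It remains to show that $\Gamma\to0$ in the standard class when $\mathcal M$ is stable and $\mathbb Q=\mathbb P^*$. The source $X$ is then balanced. By Lemma 4, $\sup\Psi$ is finite and the optimal ELBO is at least $(\beta-1)R+\sup\Psi-o(1)$. The matrices $A_t$ diverge with bounded condition number, so Lemma 1, (3), and (8) give $\Lambda\le\sup\Psi+o(1)$. Now (5) forces $\Gamma\to0$. ∎

### B.4 The Stability Theorem: Part 3

Here $\beta=D/d$. Choose a proper extremal projection $\Pi$ of largest rank. Its conditional source $(U,Y)$ is balanced and has dimension $m\ge1$. In this subsection $\Psi$ refers to that source.

By maximality, $\Pi+\Pi_j$ is not extremal at any gap $j<n$ in Lemma 2, so $\beta r_j>j$ there. Since $\beta r_n=n$, the lemma gives
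$$\Psi(A)\le C-c(\ell_1-\ell_n).\tag{9}$$
By continuity and scale invariance, $\Psi$ therefore attains its supremum.

**Choosing the distribution.** Let $\mathbb P^{(1)}$ be the normalized Riemannian measure. Let $\mathbb P^{(0)}$ have density proportional to $w(\Pi x)$, where $w\ge0$ is a nonzero continuous function on $S$ supported in a compact set $K$ of regular values. These distributions share their conditional laws given $Y$, and (9) holds for both. Superscripts indicate which distribution is used.

Let $A_0$ maximize $\Psi^{(0)}$. Take $W$ from Lemma 5 with $A=A_0$, setting $W=0$ when $Y\notin K$, and put $\Sigma'=s(\beta A_0)^{-1}$. For a small enough fixed $s$,
$$\mathcal B^{(0)}(W,\Sigma')\ge\Psi^{(0)}(A_0)+\frac{\beta s}4\mathbb E^{(0)}|\mathrm{II}|^2-O(s^{3/2})>\sup\Psi^{(0)}.$$
The value $\mathcal B^{(1)}(W,\Sigma')$ is finite, since $W$ and the information on each fibre are bounded.

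Now let $\mathbb P^*=(1-\eta)\mathbb P^{(0)}+\eta\mathbb P^{(1)}$, which is smooth for $\eta>0$. The conditional laws do not depend on $\eta$, so $\mathcal B(W,\Sigma')$ and each $\Psi(A)$ are affine in $\eta$. Since $\sup\Psi^{(1)}<\infty$, a small enough $\eta$ gives
$$\mathcal B(W,\Sigma')>\sup\Psi\tag{10}$$
under $\mathbb P^*$. After quantizing, we may assume that $W$ takes finitely many values.

**Choosing the budgets.** For a VAE for $Y$ with covariance in $\Pi\mathcal A\Pi$, write $\Lambda_Y=\mathrm{Rec}-\beta I(Y;Z)$. Let $L$ be the supremum of $\limsup\Lambda_Y$ over sequences of such VAEs with finite rates and mean squared error tending to zero. Lemma 4 gives $L>-\infty$. Lemma 6 and (7) give $L<\infty$.

A diagonal argument gives such a sequence with $\Lambda_Y\to L$. Combine it with $(W,\Sigma')$, and let $R_t$ be the resulting rates. By lower semicontinuity and $I(Y;Y)=\infty$, we have $R_t\to\infty$. By Lemma 6, the combined models have ELBO equal to $(\beta-1)R_t+L+\mathcal B(W,\Sigma')+o(1)$. By (5), every optimal sequence at these budgets satisfies
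$$\liminf\Lambda\ge L+\mathcal B(W,\Sigma').\tag{11}$$

**Excluding vanishing noise.** Suppose that $\Sigma_t\to0$ along a subsequence. Factor the Gaussian decoder into the marginal of $Y$ and the conditional of $U$. The marginal has covariance $\Pi\Sigma_t\Pi$. The conditional has precision $\beta A_t'$, where $A_t'=\Pi'A_t\Pi'$, and a mean $G_t'$ which is a function of $(Y,Z)$.

The chain rule for mutual information gives $\Lambda=\Lambda_Y+\Lambda_U$, where $\Lambda_U$ is the left side of (3). By (8), $\limsup\Lambda_Y\le L$. Hence $\Lambda_U$ is bounded below, by (11). It follows from (3) and (9) that $A_t'$ has bounded condition number.

Moreover, $(A_t')^{-1}\to0$, and
$$\mathbb E|U-G_t'|_{A_t'}^2\le\mathbb E|X-G_t|_{A_t}^2\le C.$$
So $G_t'-U\to0$ in probability, and Lemma 1 gives $\limsup\Lambda_U\le\sup\Psi$. This contradicts (10) and (11).

Thus no subsequence of $\Sigma_t$ tends to zero. By App. B.3, every limit point gives $\mathcal M$ probability zero. ∎

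### B.5 The Limit Theorem

By App. B.3 and the last statement of Lemma 2, the only gap which can be unbounded is one whose spectral projection is $\Pi$. By (8), that gap diverges. Hence $\Sigma_t=\Sigma_{Y,t}\oplus\Sigma_t'$, where $\Sigma_{Y,t}\to0$ with bounded condition number and the eigenvalues of $\Sigma_t'$ lie in $[c,C]$.

Put $W_t=\Pi'G_t(Z)$. Since $\delta$ is bounded, $\Pi G_t-Y\to0$ in $L^2$ and $W_t$ is bounded in $L^2$. As $\Gamma\to0$, the sequence $(\mathbb P_t)$ is tight.

Let $\Psi$ now refer to the marginal source $Y$. We have $I(X;Z)\ge I(Y;Z)+I(U;W_t\mid Y)$, so Lemma 1 gives
$$\mathrm{ELBO}_t\le(\beta-1)R_t+\sup\Psi+\mathcal B(W_t,\Sigma_t')+o(1).$$

Conversely, fix $A$, $\eta>0$, and $(W,\Sigma')$ with $W$ finite-valued. Apply Lemma 4 with budget $R_t-I(U;W\mid Y)-\eta$, and combine the result with $(W,\Sigma')$. By Lemma 6, this model eventually has rate at most $R_t$. Its ELBO is at least
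$$(\beta-1)R_t+\Psi(A)+\mathcal B(W,\Sigma')-(\beta+1)\eta.$$
It follows that $\sup\Psi$ and $\sup\mathcal B$ are finite, and that $\mathcal B(W_t,\Sigma_t')\to\sup\mathcal B$.

From any subsequence, extract one along which $\Sigma_t'\to\Sigma'$ and $(X,W_t)\to(X,W)$ in law. Along it, $\mathbb P_t\to\operatorname{Law}(Y+W)*\mathcal N(0,\Sigma')$. We must check that this $(W,\Sigma')$ is a maximizer.

The reconstruction term is upper semicontinuous by Fatou's lemma. For the information term, let $\bar X$ be a fresh draw from the law of $X$ given $Y$. Then
$$I(U;W_t\mid Y)=\mathrm{KL}\big(\operatorname{Law}(X,W_t)\,\|\,\operatorname{Law}(\bar X,W_t)\big).$$
The law of $X$ is fixed, so $\mathbb E[a(X)b(W_t)]\to\mathbb E[a(X)b(W)]$ for bounded measurable $a$ and bounded continuous $b$. Taking $a$ to be a conditional expectation given $Y$ shows that $(\bar X,W_t)\to(\bar X,W)$ in law. Joint lower semicontinuity of the KL divergence completes the proof. ∎

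**The torus.** Suppose that $\theta$ and $\phi$ in (1) are independent, and put $\iota=I(U;W\mid Y)=I(U;W,Y)$. Let $v_k$ be the variance of the $k$-th coordinate of $U$, and let $e_k=\mathbb E(U_k-W_k)^2$, for $k=1,2$.

Since $|U_k|\le1$, Pinsker's inequality gives $e_k\ge v_k-2\iota$. Since $U_k$ has finite differential entropy, we also have $e_k\ge ce^{-2\iota}$. Together these imply $\frac12\log(v_k/e_k)\le C\iota$, where $C$ depends only on the law of $\phi$. Optimizing over $\Sigma'$ gives
$$\mathcal B\le-\tfrac12\sum_k\log(2\pi ev_k)-2(n-C)\iota.$$
For $n>C$, a maximizer must have $\iota=0$. It then has $W=\mathbb EU$ and $\Sigma'=\operatorname{diag}(v_1,v_2)$, as claimed in Sec. 3.3.

### B.6 The Latent-Dependent Noise Theorem

**Part 1.** Put $\iota_j=I(X_j;Z)$ and
$$\Gamma'=\sum_j\mathbb E\,\mathrm{KL}\big(\operatorname{Law}(X_j|Z)\,\|\,p_j(\cdot|Z)\big).$$
The coordinates have finite entropies, so $\mathrm{Rec}=\sum_j\iota_j-\Gamma'+\text{constant}$.

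Order the coordinates so that $\iota_1\ge\dots\ge\iota_D$, and set $\iota_{D+1}=0$. Let $r_j$ be the dimension of the projection of $\mathcal M$ onto the first $j$ coordinates, and let $B=\{j:r_j>r_{j-1}\}$. By App. A, the vector $X_B\in\mathbb R^d$ has finite differential entropy. Subadditivity of conditional entropy gives
$$I\ge\sum_{j\in B}\iota_j-C=\sum_jr_j(\iota_j-\iota_{j+1})-C.$$
Since $\beta r_j\ge j$,
$$\mathrm{ELBO}\le(\beta-1)R+C-\Gamma-\Gamma'-(\beta d-D)\iota_D.$$
Instability means $\beta d>D$. By Lemma 3, the quantities $\Gamma$, $\Gamma'$, and $\min_j\iota_j$ are bounded along an optimal sequence.

Suppose that $\mathbb P_t\to\mathbb P^*$ along a subsequence. We may assume that the minimum is attained at a fixed coordinate $i$. Given $Z$, draw the coordinates of $\tilde X$ independently from $\operatorname{Law}(X_j|Z)$, and let $\tilde{\mathbb P}_t$ be the law of $\tilde X$. Then
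$$\mathrm{KL}(\tilde{\mathbb P}_t\|\mathbb P_t)\le\Gamma+\Gamma'\le C,\qquad I(\tilde X_i;\tilde X_{-i})\le\iota_i\le C.$$
These laws are supported in a fixed cube, and both bounds pass to a limit point $\tilde{\mathbb P}$.

The first bound gives $\tilde{\mathbb P}(\mathcal M)=1$. The second shows that $\tilde{\mathbb P}$ is absolutely continuous with respect to the product of the atomless law of $X_i$ and its marginal on the other coordinates. By (G1), $\tilde{\mathbb P}(\mathcal M)=0$, a contradiction.

**Part 2.** Use the scalar pattern, so that $\beta=D/d$ and $\Psi$ is a constant $\Psi_0$. The proof of (3) conditions on $Z$. It therefore applies with $A=I_D/(\beta\sigma^2(Z))$, and gives
$$\Lambda\le\Psi_0+\beta\,\mathbb E\log F.$$
We have $F\le C$, so the optimal ELBO is finite. Since $\mathcal M$ is compact and smooth, the graph argument of Lemma 1 also gives $F\le1+o(1)$ as $\sigma\to0$, uniformly in $G$.

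Suppose that $\mathbb P_t\to\mathbb P^*$ along a subsequence. A Gaussian with $\sigma$ bounded below puts mass bounded below outside any fixed ball, whatever its mean. Hence $\sigma_t\to0$ in probability under the prior. Since $\Gamma\to0$, the same holds under $\operatorname{Law}(Z)$. Therefore
$$\mathrm{ELBO}_t\le(\beta-1)R_t+\Psi_0+o(1).\tag{12}$$

On the other hand, Lemma 5 with $\Pi=0$ gives a fixed VAE with finite rate $R_0$ and $\mathrm{Rec}\ge\beta R_0+\Psi_0+c$. Use it with probability $1-\eta$. With probability $\eta$, use the model of Lemma 3 with budget $(R_t-(1-\eta)R_0)/\eta$. Make this choice independently of $X$, record it in the latent variable, and give it the same probabilities under the prior.

The resulting model has rate at most $R_t$, and its ELBO is at least
$$(\beta-1)R_t+(1-\eta)(\Psi_0+c)-C\eta.$$
For a small enough fixed $\eta$, this contradicts (12). ∎
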